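# The Proximal Complexity of Nonlinear Composite Minimization with a Nonconvex Outer Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of $\phi\circ f+g\circ L$ on a Hilbert space, given a priori bounds on a solution. The functions $f$ and $g$ are convex, Lipschitzian, and accessed through their values and proximity operators, and $L$ is linear and bounded. The outer function $\phi$ is increasing and Lipschitzian, but need not be convex. For every such function $\phi$ of one variable, we determine up to universal constants the dimension-free number of oracle calls needed to reach accuracy $\varepsilon$. It is the complexity of the convex problem, of order $1/\varepsilon$, multiplied by the largest number of vertices of an $\varepsilon$-concave polygon inscribed under the graph of $\phi$. A deterministic splitting algorithm attains this order, and no randomized algorithm improves on it. The resulting orders range from $\varepsilon^{-1}$ to $\varepsilon^{-3/2}$, and every intermediate exponent occurs. For a $C^2$ outer function of several variables whose Hessian is nonsingular with $r$ negative eigenvalues, the order is $\varepsilon^{-1-r/2}$.

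## 1 Introduction

This paper determines how much work a proximal splitting algorithm must do to solve the following problem globally. A function on $\mathbb R^m$ is called increasing if it is nondecreasing in each variable.

**Problem 1.1** Let $m\ge1$ be an integer, let $\beta\ge2\sqrt m$, set $Q=[0,1]^m$, and let $\phi\colon\mathbb R^m\to\mathbb R$ be increasing and $1$-Lipschitzian. Let $\mathcal X$ and $\mathcal Y$ be real Hilbert spaces, let $f_1,\dots,f_m\colon\mathcal X\to\mathbb R$ and $g\colon\mathcal Y\to\mathbb R$ be convex and $\beta$-Lipschitzian, and let $L\colon\mathcal X\to\mathcal Y$ be linear with $\|L\|\le1$. Set $f=(f_1,\dots,f_m)$ and
$$\Phi\colon\mathcal X\to\mathbb R\colon x\mapsto\phi\big(f(x)\big)+g(Lx).\tag{1.1}$$
Suppose that $\Phi$ has a global minimizer $\bar x$ such that $\|\bar x\|\le1$ and $f(\bar x)\in Q$, and set $\mu=\Phi(\bar x)$. Given $\varepsilon\in\,]0,1/16]$, the task is to find an *$\varepsilon$-solution*, that is, a point $x\in\mathcal X$ such that $\Phi(x)\le\mu+\varepsilon$.

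Other Lipschitz constants and a priori bounds reduce to these by affine rescaling. Our main concern is the case $m=1$. The following examples illustrate the scope of the model.

**Example 1.2** If $\phi$ is convex, then so is $\Phi$. Thus, $\phi=\max\{0,\cdot-\rho\}$ penalizes the constraint $f(x)\le\rho$.

**Example 1.3** Suppose that $\phi(t)=\ln(1+t)$ for $t\ge0$ and that $f\ge0$. Then the problem is to
$$\underset{x\in\mathcal X}{\text{minimize}}\;\ln\big(1+f(x)\big)+g(Lx).\tag{1.2}$$
Objectives of this type arise when an unknown noise level, which multiplies a data fidelity term $f$, is eliminated from a penalized likelihood.

**Example 1.4** Capped penalties such as $\phi=\min\{\cdot,\rho\}$, and tariffs with quantity discounts, lead to functions $\phi$ which are minima of finitely many convex functions.

**Example 1.5** If $m\ge2$ and $\phi$ is a positive multiple of $t\mapsto\prod_{i=1}^m(1+t_i)$ near $Q$, we obtain a multiplicative program with an additional convex term.

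Briceño-Arias and Combettes [4] constructed a monotone Kuhn–Tucker operator for (1.1) when $m=1$ and $\phi$ is convex. They derived from it algorithms that activate $\phi$, $f$, $g$, and $L$ separately, without Lipschitz assumptions. For Lipschitzian convex problems, the order $1/\varepsilon$ is achieved by smoothing [10], and it is optimal for sums of functions accessed through proximity operators [14]; see also [15] for nested convex compositions. Nonconvex outer functions are a classical subject in global optimization [7, 12], and approximation schemes for them solve a family of convex subproblems indexed by a grid [8, 13]. When $m=1$, polygonal approximation of a convex value function [5, 11] reduces the problem to $O(\varepsilon^{-1/2})$ subproblems, and hence to $O(\varepsilon^{-3/2})$ proximal steps. These results do not tell whether the subproblems can share their work, nor which functions $\phi$ are harder than the convex ones.

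We answer both questions for $m=1$. Let $\mathsf N(\phi,\beta,\varepsilon)$ be the least number of oracle calls that suffices for all instances of Problem 1.1 with outer function $\phi$, in all dimensions (Definition 2.1). Consider the polygonal lines which lie under the graph of $\phi|_{[0,1]}$, have their vertices on it, and have each interior vertex at height at least $\varepsilon$ above the chord joining its neighbors. Let $\kappa(\phi,\varepsilon)$ be their largest number of vertices. We prove that
$$2^{-16}\,\frac{\beta\,\kappa(\phi,\varepsilon)}{\varepsilon}\le\mathsf N(\phi,\beta,\varepsilon)\le C\,\frac{\beta\,\kappa(\phi,\varepsilon)}{\varepsilon},\tag{1.3}$$
where $C$ is a universal constant. Dropping the convexity of $\phi$ therefore costs at most a factor of order $\varepsilon^{-1/2}$. By contrast, if $\phi$ is not increasing on $[0,1]$, then $\mathsf N(\phi,\beta,\varepsilon)=+\infty$ for small $\varepsilon$. For $m\ge2$, we determine the order in $\varepsilon$ when $\phi$ is $C^2$ with a nonsingular Hessian.

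The closest lower bound known to us is the transfer theorem of Basu, Jiang, Kerger, and Molinaro [2, Theorem 7]. It shows, for oracles based on first-order information, that $n$ integer variables multiply lower bounds for convex minimization by $2^{n-1}$. The number $\kappa$ plays a role analogous to that of the Helly numbers in [1]. Proximity operators raise an additional difficulty. When several hard functions are combined in a maximum, a subgradient need only involve one of them, whereas a proximal step may make progress on all of them at once. The construction of Section 5 rules this out.

Section 2 fixes the oracle model. Section 3 studies the number $\kappa$. The algorithms are presented in Section 4 and the lower bounds in Section 5. The main results are assembled in Section 6.

## 2 Notation and background

The closed unit ball of $\mathcal X$ is $B$, and $s_+$ is the componentwise positive part of $s\in\mathbb R^m$. The letter $C$ stands for universal constants. The relation $a\asymp b$ means that $a/b$ lies between two positive constants which do not depend on $\beta$ and $\varepsilon$.

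Let $h$ be a $\rho$-Lipschitzian convex function on a Hilbert space and let $\gamma>0$. The Moreau envelope of $h$ is
$$h_\gamma\colon x\mapsto\min_y\big(h(y)+\|x-y\|^2/(2\gamma)\big),$$
and the minimum is attained at $\operatorname{prox}_{\gamma h}x$. The function $h_\gamma$ is convex and $\rho$-Lipschitzian, its gradient $(\mathrm{Id}-\operatorname{prox}_{\gamma h})/\gamma$ is $1/\gamma$-Lipschitzian, and
$$h-\gamma\rho^2/2\le h_\gamma\le h.\tag{2.1}$$
We refer to [3] for convex analysis in Hilbert spaces.

**Definition 2.1** An *oracle call* returns one of $f_i(x)$, $\operatorname{prox}_{\gamma f_i}x$, $g(y)$, $\operatorname{prox}_{\gamma g}y$, $Lx$, and $L^*y$, for an index $i$, a point, and a parameter $\gamma>0$ chosen by the algorithm. An algorithm knows $\phi$, $\beta$, $\varepsilon$, $\mathcal X$, and $\mathcal Y$. Its calls and its output are arbitrary functions of the previous answers and of a random seed. We denote by $\mathsf N(\phi,\beta,\varepsilon)$ the least $n$ such that some algorithm, on every instance of Problem 1.1, makes at most $n$ calls and returns an $\varepsilon$-solution with probability at least $1/2$.

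The next result is [10, Theorem 2] with the quadratic prox-function. Its proof does not depend on the dimension.

**Lemma 2.2** *Let $Z$ be a nonempty closed convex subset of a Hilbert space, with diameter at most $D$. Let $h$ be convex on $Z$, with a $\Lambda$-Lipschitzian gradient on $Z$. From the gradients of $h$ at $n$ points $z_1,\dots,z_n\in Z$, Nesterov's method computes $z\in Z$ and nonnegative weights $\alpha_i$ with sum $1$ such that*
$$h(z)\le\min_{z'\in Z}\sum_{i=1}^n\alpha_i\big(h(z_i)+\langle\nabla h(z_i),z'-z_i\rangle\big)+\frac{2\Lambda D^2}{n^2}.\tag{2.2}$$

## 3 Concave minorants of the outer function

We first isolate the convex part of Problem 1.1. Set
$$F(x,t)=g(Lx)+\big\|(f(x)-t)_+\big\|\quad\text{and}\quad v(t)=\inf_{x\in B}F(x,t).\tag{3.1}$$

**Lemma 3.1** *In Problem 1.1, we have:*

(i) *$F$ is convex, and $v\colon\mathbb R^m\to\mathbb R$ is convex, decreasing, and $1$-Lipschitzian.*

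(ii) *$\Phi(x)\le\phi(t)+F(x,t)$ for every $(x,t)\in\mathcal X\times\mathbb R^m$.*

(iii) *$\mu=\min_Q(\phi+v)$, and the minimum is attained at $\bar t=f(\bar x)$.*

*Proof.* (i): The function $s\mapsto\|s_+\|$ is convex, increasing, and $1$-Lipschitzian.

(ii): We have $\phi(f(x))\le\phi(t+(f(x)-t)_+)\le\phi(t)+\|(f(x)-t)_+\|$.

(iii): By (ii), $\phi+v\ge\mu$. Moreover, $\phi(\bar t)+F(\bar x,\bar t)=\mu$. ∎

Thus $\mu-v$ is a concave minorant of $\phi$. If $\phi$ is convex, an affine function fits between the two, and its slope plays the role of the scalar dual variable of [4]. In general, the two graphs may come close to each other in many places, with different slopes. We now measure this phenomenon, and assume for the rest of this section that $m=1$.

Given a function $\psi$, real numbers $a<b$, and $t\in[a,b]$, the height of $\psi$ above its chord is
$$H_\psi(a,t,b)=\psi(t)-\frac{(b-t)\psi(a)+(t-a)\psi(b)}{b-a}.\tag{3.2}$$
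Suppose that $\psi$ is concave. Then $H_\psi(a,\cdot,b)$ is concave and nonnegative. If $a'\le a<b\le b'$, then $H_\psi(a',\cdot,b')-H_\psi(a,\cdot,b)$ is affine on $[a,b]$, and therefore
$$H_\psi(a',t,b')\ge H_\psi(a,t,b)+\min\{H_\psi(a',a,b'),H_\psi(a',b,b')\}\ge H_\psi(a,t,b).\tag{3.3}$$

**Definition 3.2** Let $\delta>0$. A *$\delta$-arch* of $\phi$ is a family $t_1<\dots<t_n$ in $[0,1]$ such that:

(a) The piecewise affine interpolant of $\phi$ at $t_1,\dots,t_n$ is at most $\phi$ on $[t_1,t_n]$.

(b) $H_\phi(t_{k-1},t_k,t_{k+1})\ge\delta$ whenever $1<k<n$.

The largest size $n$ of a $\delta$-arch is denoted by $\kappa(\phi,\delta)$.

The function $\kappa(\phi,\cdot)$ is decreasing and at least $1$. Let $s_k\in[0,1]$ be the slope of the interpolant on $[t_k,t_{k+1}]$. Then
$$H_\phi(t_{k-1},t_k,t_{k+1})=(s_{k-1}-s_k)\frac{(t_k-t_{k-1})(t_{k+1}-t_k)}{t_{k+1}-t_{k-1}}.\tag{3.4}$$
In particular, the interpolant of an arch is concave.

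**Lemma 3.3** *Let $\delta>0$. We have:*

(i) *$\kappa(\phi,\delta)\le2\kappa(\phi,2\delta)$.*

(ii) *If a $\delta$-arch lies in an interval of length $l$, and its slopes lie in an interval of length $s$, then its size is at most $2+\sqrt{ls/(2\delta)}$. In particular, $\kappa(\phi,\delta)\le2+1/\sqrt{2\delta}$.*

(iii) *If $\phi|_{[0,1]}$ is the minimum of $p$ convex functions, then $\kappa(\phi,\delta)\le2p$.*

*Proof.* Let $t_1<\dots<t_n$ be a $\delta$-arch, with interpolant $\psi$.

(i): Keep the points of odd index. Their interpolant is at most $\psi$, by concavity. By (3.3), $H_\psi(t_{k-2},t_{k\pm1},t_{k+2})\ge\delta$, and then $H_\psi(t_{k-2},t_k,t_{k+2})\ge2\delta$. These points thus form a $2\delta$-arch.

(ii): By (3.4), $4\delta\le(s_{k-1}-s_k)(t_{k+1}-t_{k-1})$. Taking square roots, summing, and using the Cauchy–Schwarz inequality, we get $2(n-2)\sqrt\delta\le\sqrt{2ls}$.

(iii): By (3.3), any three points $a<t<b$ of the arch satisfy $H_\phi(a,t,b)\ge\delta$. Hence, no convex function agrees with $\phi$ at three of them. ∎

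The next result shows that a concave minorant of $\phi$ has only $O(\kappa)$ nearly affine pieces where it is close to $\phi$.

**Proposition 3.4** *Let $\psi\colon[0,1]\to\mathbb R$ be continuous and concave with $\psi\le\phi$, let $\delta>0$, and let $E\subset[0,1]$ be a nonempty finite set on which $\phi\le\psi+\delta$. Set $t_1=\min E$ and, as long as the set below is nonempty,*
$$t_{k+1}=\min\Big\{t\in E\;\Big|\;t>t_k\ \text{and}\ \max_{s\in[t_k,t]}H_\psi(t_k,s,t)\ge2\delta\Big\}.\tag{3.5}$$
*Let $t_n$ be the last point obtained, set $t_{n+1}=+\infty$, and call the sets $E\cap[t_k,t_{k+1}[$ the blocks of $E$. We have:*

(i) *If a block has extreme points $a<b$, then $0\le H_\psi(a,\cdot,b)\le2\delta$ on $[a,b]$.*

(ii) *The number of blocks satisfies $n\le3\kappa(\phi,\delta)$.*

*Proof.* (i): This is a consequence of the minimality in (3.5).

(ii): We may assume that $n>3$. Let $1<k<n$. By (3.3) and (3.5), the concave function $H_\psi(t_{k-1},\cdot,t_{k+1})$ is at least $2\delta$ at some point on each side of $t_k$. Hence
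$$H_\psi(t_{k-1},t_k,t_{k+1})\ge2\delta.\tag{3.6}$$

Let $\chi_0$ be the interpolant of $\psi$ at $t_1,\dots,t_n$, so that $\chi_0\le\phi$ on $[t_1,t_n]$. For every $k\le n$ with $k\equiv1\pmod3$, let $e_k$ be the piecewise affine function on $[t_1,t_n]$ which equals $1$ at $t_k$ and $0$ at the other nodes. Let $\alpha_k$ be the largest $\alpha\ge0$ such that $\chi_0+\alpha e_k\le\phi$. Since $t_k\in E$, we have $\alpha_k\le\delta$. By compactness, $\chi_0+\alpha_ke_k$ meets $\phi$ at some point $\tau_k$ of the closed support of $e_k$.

These supports are disjoint. Therefore $\chi=\chi_0+\sum_k\alpha_ke_k$ satisfies $\chi\le\phi$, with equality at each $\tau_k$. Since $0\le\chi-\chi_0\le\delta$, (3.6) yields $H_\chi(t_{l-1},t_l,t_{l+1})\ge\delta$ for $1<l<n$. In particular, $\chi$ is concave, and the points $\tau_k$ satisfy Definition 3.2(a).

Now take three consecutive points $\tau_{k-3}$, $\tau_k$, $\tau_{k+3}$. We have $\tau_{k-3}\le t_{k-2}$ and $\tau_{k+3}\ge t_{k+2}$. By (3.3), the concave function $H_\chi(\tau_{k-3},\cdot,\tau_{k+3})$ is at least $\delta$ at $t_{k-1}$ and $t_{k+1}$, and hence at $\tau_k$. The points $\tau_k$ thus form a $\delta$-arch of size $\lceil n/3\rceil$. ∎

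## 4 Proximal solution methods

Our basic routine solves a convex subproblem and returns an affine minorant of $v$. It is an application of Nesterov's smoothing technique [10].

**Lemma 4.1** *Consider Problem 1.1, let $J\subset Q$ be nonempty, closed, and convex, and let $\delta\in\,]0,1]$. Let $\theta$ be a known function which is convex on $J$, with a $\lambda$-Lipschitzian gradient on $J$. There is a deterministic routine $\operatorname{Solve}(J,\theta,\delta)$ which makes at most $Cm^3(\beta/\delta+\sqrt{\lambda/\delta})$ oracle calls and returns a point $(x,\tau)\in B\times J$, the value $F(x,\tau)$, and an affine function $\ell$ such that*
$$\ell\le v\ \text{on}\ \mathbb R^m\quad\text{and}\quad\theta(\tau)+F(x,\tau)\le\min_J(\theta+\ell)+\delta.\tag{4.1}$$

*Proof.* Set $\pi\colon s\mapsto\|s_+\|$, $\gamma=\delta/(3m\beta^2)$, $f_\gamma=((f_i)_\gamma)_{1\le i\le m}$, and
$$S(x,t)=g_\gamma(Lx)+\pi_{\delta/3}\big(f_\gamma(x)-t\big).\tag{4.2}$$
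Since $\pi_{\delta/3}$ is convex and increasing, $S$ is convex, and (2.1) gives $S\le F\le S+\delta/2$. By the chain rule, $\nabla S$ is Lipschitzian with constant
$$\frac1\gamma+\frac{3(m\beta^2+1)}\delta+\frac{\sqrt m}\gamma\le\frac{12m^{3/2}\beta^2}\delta.$$
One evaluation of $S$ and $\nabla S$ takes $2m+4$ calls.

Apply Lemma 2.2 to $(x,t)\mapsto\theta(t)+S(x,t)$ on $B\times J$, with $D^2=4+m$ and with the least $n$ for which the last term in (2.2) is at most $\delta/2$. This takes the announced number of calls and produces a point $(x,\tau)$.

Let $A$ be the weighted average of the linearizations of $S$ which appear in (2.2). Then $A$ is affine and $A\le F$ on $\mathcal X\times\mathbb R^m$. Hence $\ell\colon t\mapsto\min_{x'\in B}A(x',t)$ is affine and $\ell\le v$. Since the linearizations of $\theta$ are at most $\theta$ on $J$, (2.2) yields $\theta(\tau)+S(x,\tau)\le\min_J(\theta+\ell)+\delta/2$, and (4.1) follows. ∎

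The following algorithm maintains a polygonal minorant of $v$, and refines it only where a global minimizer may lie. It evaluates $\phi$ at $O(1/\varepsilon)$ grid points and at the points returned by Solve. It does not need to know $\kappa$.

**Algorithm 4.2** Suppose that $m=1$, and let $G\subset[0,1]$ be the uniform grid with $\lceil18/\varepsilon\rceil$ subintervals. Run $\operatorname{Solve}(\{0\},0,1)$. For $n=0,1,\dots$, proceed as follows.

1. Let $u_n$ be the maximum of the functions $\ell$ returned so far. Let $U_n$ be the least value of $\phi(\tau)+F(x,\tau)$ obtained so far, and let $x_n$ be the corresponding point $x$. Set $c_n=\min_G(\phi+u_n)$.
2. If $U_n-c_n\le\varepsilon/2$, return $x_n$. Otherwise, set
$$\delta_n=(U_n-c_n)/9\quad\text{and}\quad E_n=\{t\in G\mid\phi(t)+u_n(t)\le c_n+\delta_n\}.$$
3. Divide $E_n$ into blocks by rule (3.5), with $\psi=c_n-\delta_n-u_n$ and $\delta=2\delta_n$.
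4. For each block, with extreme points $a\le b$, let $q$ be an affine function which agrees with $u_n$ at $a$ and $b$, and do the following.
   - Run $\operatorname{Solve}([a,b],-q,\delta_n)$, which returns some $\tau\in[a,b]$.
   - Let $t^-$ be the largest point of the block in $[a,\tau]$, and let $t^+$ be the smallest one in $[\tau,b]$.
   - Run $\operatorname{Solve}(\{t^-\},0,\delta_n)$ and $\operatorname{Solve}(\{t^+\},0,\delta_n)$.

**Theorem 4.3** *In Problem 1.1, suppose that $m=1$. Then Algorithm 4.2 returns an $\varepsilon$-solution after at most $C\beta\kappa(\phi,\varepsilon)/\varepsilon$ oracle calls.*

*Proof.* By Lemma 3.1(i), an affine minorant of $v$ has its slope in $[-1,0]$. Since the difference quotients of $\phi$ lie in $[0,1]$, the function $\phi+u_n$ is $1$-Lipschitzian. Hence, Lemma 3.1(iii) gives $c_n\le\mu+\varepsilon/18$. If the algorithm stops, Lemma 3.1(ii) therefore yields
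$$\Phi(x_n)\le U_n\le c_n+\varepsilon/2\le\mu+\varepsilon.$$
In addition, (4.1) gives $U_0\le\phi(0)+u_0(0)+1\le c_0+2$.

Consider an iteration $n$ at which the algorithm does not stop, and write $c=c_n$ and $\delta=\delta_n$. Since $\delta>\varepsilon/18$, the concave function $\psi=c-\delta-u_n$ is at most $\phi$ on $[0,1]$. Moreover, $\phi\le\psi+2\delta$ on $E_n$. By Proposition 3.4, there are at most $3\kappa(\phi,2\delta)$ blocks, and $u_n\le q\le u_n+4\delta$ on each of them. Consequently,
$$c\le\phi+q\le c+5\delta\quad\text{on each block.}\tag{4.3}$$
We claim that
$$U_{n+1}\le U_n-\delta\quad\text{or}\quad c_{n+1}\ge c+\delta.\tag{4.4}$$
Suppose that $U_{n+1}>U_n-\delta=c+8\delta$, and let $t\in G$. We must show that $\phi(t)+u_{n+1}(t)\ge c+\delta$. This is clear if $t\notin E_n$. Otherwise, let $(x,\tau,\ell)$ be the output of the first run of Solve for the block containing $t$. There are two cases.

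- $\min_{[a,b]}(\ell-q)\ge\delta$: Then (4.3) gives $\phi(t)+\ell(t)\ge c+\delta$.
- $\min_{[a,b]}(\ell-q)<\delta$: Then (4.1) gives $v(\tau)-q(\tau)<2\delta$. Assume that $t\ge\tau$, so that $t\ge t^+$; the case $t\le\tau$ is symmetric. Let $\ell^+$ be the affine function returned at $t^+$. By (4.1), $\phi(t^+)+\ell^+(t^+)\ge U_{n+1}-\delta>c+7\delta$. Hence, by (4.3),
$$(\ell^+-q)(t^+)>2\delta>(v-q)(\tau)\ge(\ell^+-q)(\tau).$$
The affine function $\ell^+-q$ is therefore increasing, and it exceeds $2\delta$ at $t$. By (4.3), $\phi(t)+\ell^+(t)>c+2\delta$.

This proves (4.4). Since $(U_n)$ decreases and $(c_n)$ increases, we obtain $U_{n+1}-c_{n+1}\le(8/9)(U_n-c_n)$. The algorithm thus stops. Over the completed iterations, $\varepsilon/18<\delta_n\le2/9$ and $\sum_n1/\delta_n\le162/\varepsilon$. By Lemma 3.3(i),
$$\kappa(\phi,2\delta_n)\le\kappa(\phi,\varepsilon/16)\le16\kappa(\phi,\varepsilon).$$
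Iteration $n$ therefore runs Solve at most $144\kappa(\phi,\varepsilon)$ times, and each run makes at most $C\beta/\delta_n$ calls. Summing over $n$ completes the proof. ∎

For several inner functions, we use two classical covering arguments. The first is that of Bronshtein and Ivanov [5], and the second follows Vavasis [13].

**Proposition 4.4** *In Problem 1.1, an $\varepsilon$-solution can be found deterministically within the following numbers of calls:*

(i) *$C_m\beta\varepsilon^{-1-m/2}$, where $C_m$ depends only on $m$.*

(ii) *$C_\phi\beta\varepsilon^{-1-r/2}$, where $C_\phi$ depends only on $\phi$, provided that $\phi$ is $C^2$ near $Q$ and $\nabla^2\phi$ has at least $m-r$ strictly positive eigenvalues at each point of $Q$.*

*Proof.* (i): Let $\mathcal A$ be a $\sqrt\varepsilon$-net of $[-1,2]^m$ with $O(\varepsilon^{-m/2})$ points. For each $a\in\mathcal A$, run $\operatorname{Solve}(Q,\|\cdot-a\|^2/2,\varepsilon/2)$ to obtain $(x_a,\tau_a)$ and $F_a=F(x_a,\tau_a)$. Choose convex weights $(\alpha_a)$ which minimize $\phi(\sum\alpha_a\tau_a)+\sum\alpha_aF_a$, and return $\sum\alpha_ax_a$. By Lemma 3.1(i)–(ii), it is enough to show that this minimum is at most $\mu+\varepsilon$.

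Let $\|\xi\|\le1$, let $t$ minimize $v-\langle\xi,\cdot\rangle$ over $Q$, and take $a=t+\xi+e\in\mathcal A$ with $\|e\|^2\le\varepsilon$. By (4.1),
$$F_a\le v(t)+\langle\xi+e,\tau_a-t\rangle-\tfrac12\|\tau_a-t\|^2+\tfrac\varepsilon2\le v(t)+\langle\xi,\tau_a-t\rangle+\varepsilon.$$
Hence $F_a+\langle\xi,\bar t-\tau_a\rangle\le v(\bar t)+\varepsilon$. The minimax theorem now provides convex weights such that
$$\sum\alpha_aF_a+\Big\|\bar t-\sum\alpha_a\tau_a\Big\|\le v(\bar t)+\varepsilon.$$
Since $\phi$ is $1$-Lipschitzian, Lemma 3.1(iii) gives the claim.

(ii): For each $a\in Q$, there are an orthogonal projector $P$ of rank at most $r$ and a number $\lambda>0$ such that $\nabla^2\phi+\lambda P$ is positive definite near $a$. By compactness, $Q$ is a finite union of closed convex sets $J$, on each of which this holds for some pair $(P,\lambda)$.

For each $J$, take a $\sqrt{\varepsilon/\lambda}$-net of $P(J)$ with $O(\varepsilon^{-r/2})$ points. For each point $e$ of the net, run $\operatorname{Solve}(J,\theta,\varepsilon/2)$ with $\theta=\phi+\lambda\|P\cdot-e\|^2/2$. For some $(J,e)$, we have $\bar t\in J$ and $\theta(\bar t)\le\phi(\bar t)+\varepsilon/2$. Since $\theta\ge\phi$, that run yields $\phi(\tau)+F(x,\tau)\le\mu+\varepsilon$. It remains to return the point $x$ with the least such value. ∎

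## 5 Lower complexity bounds

The hard instances have $K$ candidate locations for $f(\bar x)$, and testing any one of them takes on the order of $\beta/\varepsilon$ calls. The geometric input is as follows.

**Definition 5.1** Let $\eta>0$. An *$\eta$-separated family of size $K$* for $\phi$ consists of points $t_1,\dots,t_K\in Q$ and $1$-Lipschitzian convex functions $w_0,\dots,w_K\colon\mathbb R^m\to\mathbb R$ with the following properties, where $w=\max_{0\le k\le K}w_k$.

(a) $\phi+w\ge0$ on $\mathbb R^m$, with equality at $t_1,\dots,t_K$.

(b) $w_0(t_k)\le w(t_k)-\eta$ for $1\le k\le K$.

(c) The closed sets $V_k=\{t\mid w_k(t)\ge w(t)-4\eta\}$, $1\le k\le K$, are pairwise disjoint, and $t_k\in V_k$.

It is convenient to grant algorithms more than Definition 2.1 does. Let $h^0$ and $h^1$ be real-valued convex functions on a Euclidean space $\mathcal H$. A *query* consists of an index $j\in\{0,1\}$, a point $x'\in\mathcal H$, and a convex function $\Theta\colon\mathcal H\times\mathbb R\to\mathbb R$ which is increasing in its last variable. For a convex function $h\colon\mathcal H\to\mathbb R$, set
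$$\mathsf m(h)=\underset{x\in\mathcal H}{\operatorname{argmin}}\Big(\tfrac12\|x-x'\|^2+\Theta\big(x,h(x)\big)\Big).\tag{5.1}$$
The answer to the query is the point $\mathsf m(h^j)$, together with the value of $h^j$ there. Function evaluations and proximal steps are special cases. Since the objective in (5.1) is strongly convex, two convex functions satisfy $\mathsf m(h')=\mathsf m(h)$ in each of the following situations:
$$h\le h',\ \text{with equality at}\ \mathsf m(h);\tag{5.2}$$
$$h=h'\ \text{on a neighborhood of}\ \mathsf m(h).\tag{5.3}$$

The next construction borrows three devices. Dividing the links of a hidden chain between two functions comes from Woodworth and Srebro [14], increasing offsets from Nemirovski and Yudin [9], and a radial term against distant queries is used, for instance, in [6]. The new ingredient is the family of steep pieces $R^j_{k,r}$. It ensures that a query can advance chain $k$ only if its answer lies over $V_k$.

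**Lemma 5.2** *Suppose that $\phi$ has an $\eta$-separated family of size $K$, and let $M\ge1$ be an integer. There exist a Euclidean space $\mathcal Z$ and a finite collection of pairs $(h^0,h^1)$ of convex functions on $\mathcal H=\mathbb R^m\oplus\mathcal Z$ with the following properties, where*
$$\Psi(t,z)=\phi(t)+\tfrac12\big(h^0(t,z)+h^1(t,z)\big).$$

(i) *The functions $h^0$ and $h^1$ are $\sqrt{1+(8\eta M)^2}$-Lipschitzian.*

(ii) *The minimum of $\Psi$ is $-\eta$. It is attained at a point $(\bar t,\bar z)$ with $\bar t\in Q$ and $\|\bar z\|=1$, at which $h^0=h^1=-\phi(\bar t)-\eta$.*

(iii) *For every randomized procedure making at most $KM/4$ queries, there is a pair on which the output $x$ satisfies $\Psi(x)\ge-\eta/4$ with probability at least $5/8$.*

*Proof.* Set $\zeta=1/(16M)$ and $d=64KM^2/\zeta^2$. Let $\mathcal Z$ be the orthogonal sum of $KM$ copies of $\mathbb R^d$, indexed by $1\le k\le K$ and $1\le i\le M$. A pair is specified by an index $\bar k\in\{1,\dots,K\}$ and, for each $(k,i)$, a canonical basis vector $e_{k,i}$ of the copy $(k,i)$. For $0\le r\le M$, set
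$$y_{k,i}(z)=\sqrt M\langle z,e_{k,i}\rangle,\qquad S^0_{k,r}=\sum_{i=1}^r(-1)^{i+1}y_{k,i},\qquad S^1_{k,r}=1-S^0_{k,r}.\tag{5.4}$$
For $j\in\{0,1\}$, set
$$\begin{aligned}W(t,z)&=\max\big\{w_0(t),\ w(t)-\eta+8\eta M(\|z\|-1)_+\big\},\\P^j_{k,r}(t,z)&=w_k(t)-\eta+2\eta\big(S^j_{k,r}(z)-2\zeta r\big),\\R^j_{k,r}(t,z)&=w_k(t)-\eta+2\eta\big(2S^j_{k,r}(z)-2-2\zeta r\big).\end{aligned}\tag{5.5}$$
Congruences below are modulo $2$. Let $\hat h^j$ be the maximum of $W$, of all the functions $R^j_{k,r}$, and of the functions $P^j_{k,r}$ such that $r\equiv j$ or $r=M$. Define $h^j$ in the same way, except that $P^j_{\bar k,M}$ is omitted if $M\not\equiv j$. Note that $\hat h^j$ does not depend on $\bar k$.

(i): Since the vectors $e_{k,i}$ are orthonormal, $S^j_{k,r}$ is $M$-Lipschitzian. Each function in (5.5) is therefore $1$-Lipschitzian in $t$ and $8\eta M$-Lipschitzian in $z$.

(ii): We have $\Psi(t,z)\ge\phi(t)+w(t)-\eta\ge-\eta$. Set $\bar t=t_{\bar k}$ and $\bar z=M^{-1/2}\sum_ie_{\bar k,i}$. By Definition 5.1(b), $W(\bar t,\bar z)=w(\bar t)-\eta$.

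Next, $S^j_{\bar k,r}(\bar z)$ equals $0$ if $r\equiv j$, and $1$ otherwise. The pieces of $h^j$ with index $\bar k$ are thus at most $w(\bar t)-\eta$ at $(\bar t,\bar z)$. If $k\ne\bar k$, then $S^j_{k,r}(\bar z)=j$ and $w_k(\bar t)<w(\bar t)-4\eta$, so the same bound holds. Hence $h^j(\bar t,\bar z)=w(\bar t)-\eta=-\phi(\bar t)-\eta$.

(iii): Draw $\bar k$ and the vectors $e_{k,i}$ independently and uniformly. By averaging over the random seed, it is enough to show that every deterministic procedure returns $x$ with $\Psi(x)\ge-\eta/4$ with probability at least $5/8$. We proceed in five steps.

*Step 1: Domination.* We record three comparisons at a point $(t,z)$.

First, if $\|z\|\ge2$, then both $S^j_{k,r}$ and $2S^j_{k,r}-2$ are at most $2M\|z\|\le4M(\|z\|-1)$. Thus,
$$\|z\|\ge2\quad\Rightarrow\quad\max\{P^j_{k,r},R^j_{k,r}\}\le W.\tag{5.6}$$
Second, if $S^j_{k,r}\ge2$, then $P^j_{k,r}\le R^j_{k,r}$, and otherwise $P^j_{k,r}\le w_k+3\eta$. Since $W\ge w-\eta$,
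$$t\notin V_k\quad\Rightarrow\quad P^j_{k,r}\le\max\{W,R^j_{k,r}\}.\tag{5.7}$$
Third, for $r'<r$, the offsets in (5.5) give
$$\max_{r'<i\le r}|y_{k,i}(z)|\le\zeta\quad\Rightarrow\quad P^j_{k,r}\le P^j_{k,r'}\ \text{and}\ R^j_{k,r}\le R^j_{k,r'}.\tag{5.8}$$

Given $p\in\{0,\dots,M\}^K$, let $h^j_p$ be the maximum of $W$ and of those pieces $P^j_{k,r}$, $R^j_{k,r}$ of $\hat h^j$ for which $r\le p_k$. This function involves only the vectors $e_{k,i}$ with $i\le p_k$. Call a point $(t,z)$

- *$p$-blind* if $\|z\|\ge2$, or if $|y_{k,i}(z)|\le\zeta$ for all $k$ and all $i>p_k$;
- *$(p,j)$-critical* if $t\in V_k$ for some $k$ such that $p_k<M$ and $p_k\not\equiv j$.

Then
$$x\ \text{is}\ p\text{-blind and not}\ (p,j)\text{-critical}\quad\Rightarrow\quad\hat h^j(x)=h^j_p(x).\tag{5.9}$$
Indeed, if $\|z\|\ge2$, this follows from (5.6). Otherwise, let $r>p_k$. By (5.8), $R^j_{k,r}\le R^j_{k,p_k}\le h^j_p$ at $x$. If $t\notin V_k$, then (5.7) gives $P^j_{k,r}\le h^j_p$ at $x$. If $t\in V_k$, then $p_k\equiv j$, and (5.8) gives $P^j_{k,r}\le P^j_{k,p_k}\le h^j_p$ at $x$.

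*Step 2: A simulated run.* Start with $p=0$, and answer each query $(j,x',\Theta)$ as follows. Compute $x=(t,z)=\mathsf m(h^j_p)$.

- If $x$ is not $(p,j)$-critical, answer with $x$ and $h^j_p(x)$.
- Otherwise, let $k$ be the unique index such that $t\in V_k$, and obtain $p^+$ from $p$ by adding $1$ to $p_k$. Compute $x^+=\mathsf m(h^j_{p^+})$, answer with $x^+$ and $h^j_{p^+}(x^+)$, and replace $p$ by $p^+$.

The simulated run does not depend on $\bar k$. Call it *good* if the following conditions hold:

- Each computed point $x$ is $p$-blind, and each computed point $x^+$ is $p^+$-blind.
- The output of the procedure is $p$-blind for the final value of $p$.
- The final value of $p$ satisfies $p_{\bar k}<M$.

*Step 3: A good run is the true run.* During a good run, $h^j_p\le h^j\le\hat h^j$, because $p_{\bar k}<M$. If $x$ is not critical, (5.9) and (5.2) show that the simulated answer is correct.

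Suppose that $x$ is critical, and write $x^+=(t^+,z^+)$. We claim that $t^+\in V_k$. Set $h'=\max\{h^j_p,R^j_{k,p_k+1}\}$, so that
$$h^j_{p^+}=\max\{h',P^j_{k,p_k+1}\}.$$
Since $x$ is $p$-blind, (5.6) and (5.8) give $h'(x)=h^j_p(x)$. Hence $\mathsf m(h')=x$ by (5.2). If $t^+\notin V_k$, then (5.7) shows that $h^j_{p^+}=h'$ near $x^+$, since $V_k$ is closed. By (5.3), we would get $x^+=\mathsf m(h')=x$, which contradicts $t\in V_k$. This proves the claim.

The sets $V_1,\dots,V_K$ are disjoint and $p^+_k\equiv j$. Therefore $x^+$ is not $(p^+,j)$-critical, and the answer is again correct by (5.9) and (5.2).

*Step 4: A good run fails.* Let $(t,z)$ be the output. If $\|z\|\ge2$, then $W(t,z)\ge w(t)$ and $\Psi(t,z)\ge0$. Suppose that $\|z\|<2$. For $k\ne\bar k$, we have at $(t,z)$
$$\tfrac12(h^0+h^1)\ge\tfrac12\big(P^0_{k,M}+P^1_{k,M}\big)=w_k-4\eta\zeta M.$$
For $k=\bar k$, blindness gives $|y_{k,M}(z)|\le\zeta$. Taking $j\equiv M$, we get $S^j_{k,M}+S^{1-j}_{k,M-1}\ge1-\zeta$, and hence
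$$\tfrac12(h^0+h^1)\ge\tfrac12\big(P^j_{k,M}+P^{1-j}_{k,M-1}\big)\ge w_k-4\eta\zeta M.$$
Since also $h^j\ge w_0$, we conclude that $\Psi(t,z)\ge\phi(t)+w(t)-\eta/4\ge-\eta/4$.

*Step 5: Most runs are good.* Each point whose blindness is required is determined by the vectors $e_{k,i}$ used by the simulation up to that time. Conditionally on these, the other vectors remain independent and uniform. If $\|z\|<2$ and $z_{k,i}$ is the component of $z$ in the copy $(k,i)$, Markov's inequality bounds the conditional probability that the point is not blind by
$$\sum_{k,i}\frac{M\|z_{k,i}\|^2}{d\zeta^2}\le\frac{4M}{d\zeta^2}.$$
There are at most $KM/2+1\le2KM$ such points. Blindness thus fails with probability at most $1/8$.

Finally, each query increases $\sum_kp_k$ by at most $1$, so at most $K/4$ indices end with $p_k=M$. Since $\bar k$ is independent of the simulated run, it is one of them with probability at most $1/4$. Altogether, the run is good with probability at least $5/8$. ∎

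We now embed these pairs in Problem 1.1.

**Theorem 5.3** *In Problem 1.1, suppose that $\phi$ has a $2\varepsilon$-separated family of size $K$. We have:*

(i) *$\mathsf N(\phi,\beta,\varepsilon)\ge K\beta/(512\sqrt m\,\varepsilon)$.*

(ii) *Suppose that $m=1$, that $t\mapsto\phi(t)-\nu t$ is increasing for some $\nu\in\,]0,1]$, and that $\beta\ge8/\nu$. Then at least $K\nu\beta/(256\varepsilon)$ calls are needed for the instances with $\mathcal Y=\mathcal X$ and $L=\mathrm{Id}$. This remains true if a call may return $\operatorname{prox}_{\theta\circ f}x$ or $\operatorname{prox}_{\theta\circ g}x$ for any increasing convex function $\theta\colon\mathbb R\to\mathbb R$.*

*Proof.* Set $\eta=2\varepsilon$.

(i): Apply Lemma 5.2 with $M=\lfloor\beta/(32\sqrt m\,\varepsilon)\rfloor\ge1$, and set $\rho=\sqrt{2m}$. Since
$$1+(8\eta M)^2\le1+\beta^2/(4m)\le\beta^2/\rho^2,$$
the functions $h^j$ are $\beta/\rho$-Lipschitzian. Set $\mathcal X=\mathcal H$, $\mathcal Y=\mathcal H\oplus\mathcal H$, and
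$$f(t,z)=\rho t,\qquad Lx=\frac{(x,x)}{\sqrt2},\qquad g(x^0,x^1)=\frac{h^0(\sqrt2\rho x^0)+h^1(\sqrt2\rho x^1)}2.\tag{5.10}$$
The functions $f_i$ and $g$ are $\beta$-Lipschitzian, $\|L\|=1$, and $\Phi(x)=\Psi(\rho x)$. The point $\bar x=(\bar t,\bar z)/\rho$ is a minimizer with $\|\bar x\|\le1$ and $f(\bar x)\in Q$. We have thus defined an instance of Problem 1.1.

The data $f$ and $L$ do not depend on the pair, and a call involving $g$ is answered by two queries. An $\varepsilon$-solution $x$ satisfies $\Psi(\rho x)\le-\eta/2$. By Lemma 5.2(iii), $KM/8$ calls are therefore insufficient. Finally, $M\ge\beta/(64\sqrt m\,\varepsilon)$.

(ii): We may assume that $\phi(0)=0$. Apply Lemma 5.2 with $M=\lfloor\nu\beta/(32\varepsilon)\rfloor\ge1$. On $\mathcal X=\mathcal H\oplus\mathbb R$, with $x=(t,z)$, set
$$f_0(x,s)=t+\frac{(h^0(x)-s)_+}{2\nu},\qquad g_0(x,s)=s+\frac{(h^1(x)-s)_+}2,\tag{5.11}$$
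and let $f=f_0(2\,\cdot)$ and $g=g_0(2\,\cdot)$. These functions are convex, with Lipschitz constant at most $(4+8\eta M)/\nu\le\beta$.

We have $\phi(f_0(x,s))+g_0(x,s)\ge\Psi(x)$. Equality holds at $(\bar t,\bar z,-\phi(\bar t)-\eta)$, a point of norm at most $2$ at which $f_0=\bar t$. Hence, we have an instance of Problem 1.1, and an $\varepsilon$-solution yields a point at which $\Psi\le-\eta/2$.

To compute $\operatorname{prox}_{\theta\circ f_0}(x',s')$, make the query $(0,x',\Theta)$, where
$$\Theta(x,\omega)=\min_{s\in\mathbb R}\Big(\tfrac12|s-s'|^2+\theta\big(t+(\omega-s)_+/(2\nu)\big)\Big).$$
This function is convex and increasing in $\omega$, and the answer determines the minimizing $s$. The same argument applies to $g_0$. Each call thus takes one query, and Lemma 5.2(iii) shows that $KM/4$ calls are insufficient. ∎

Part (ii) covers the implicit step of [4]. For an increasing convex outer function, the resolvent used there is obtained from a proximity operator of the form $\operatorname{prox}_{\theta\circ f}$.

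It remains to construct separated families.

**Proposition 5.4** *Let $\phi$ be as in Problem 1.1 and let $\eta>0$. We have:*

(i) *$\phi$ has an $\eta$-separated family of size $1$.*

(ii) *If $m=1$, then $\phi$ has an $\eta$-separated family of size at least $\kappa(\phi,8\eta)/8$.*

(iii) *Let $D\subset Q$ be closed and convex, let $\sigma>0$, and let $\psi\colon D\to\mathbb R$ be a continuous function such that $\psi+\sigma\|\cdot\|^2/2$ is concave and $\psi\le\phi$. Suppose that $\psi=\phi$ at points $t_1,\dots,t_K\in D$ whose mutual distances exceed $6\sqrt{2\eta/\sigma}$. Then $\phi$ has an $\eta$-separated family of size $K$.*

*Proof.* (i): Take $t_1=0$, $w_1=\|\cdot\|-\phi(0)$, and $w_0=w_1-\eta$.

(ii): Let $t_1<\dots<t_n$ be an $8\eta$-arch of maximal size. By (i), we may assume that $n\ge9$. For $1\le i<n$, let $a_i$ be the affine function which agrees with $\phi$ at $t_i$ and $t_{i+1}$. Set $a_0\colon t\mapsto\phi(t_1)+t-t_1$ and $a_n\equiv\phi(t_n)$.

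The slopes of $a_0,\dots,a_n$ decrease from $1$ to $0$. Since $\phi$ is increasing and $1$-Lipschitzian, Definition 3.2(a) shows that $\psi=\min_ia_i$ is at most $\phi$ on $\mathbb R$, with equality at the nodes.

Let $1<l<n$. By (3.4), $a_l-a_{l-1}\ge8\eta$ on $]-\infty,t_{l-1}]$. On this interval, we also have $a_i\ge a_l$ for $i\ge l$. Together with the symmetric argument, this gives
$$\begin{cases}a_i\ge\psi+8\eta\ \text{on}\ ]-\infty,t_{l-1}],&\text{if}\ i\ge l;\\a_i\ge\psi+8\eta\ \text{on}\ [t_{l+1},+\infty[,&\text{if}\ i\le l-1.\end{cases}\tag{5.12}$$
Select the indices $k\le n-2$ such that $k\equiv3\pmod4$. There are $\lfloor(n-1)/4\rfloor\ge n/8$ of them. For each one, set $w_k=\max\{-a_{k-1},-a_k\}$, and let $w_0$ be the maximum of the remaining functions $-a_i$.

Then $w=-\psi$, which gives Definition 5.1(a), and $t_k\in V_k$. Applying (5.12) with $l=k\pm1$ yields $w_0(t_k)\le w(t_k)-8\eta$ and $V_k\subset\,]t_{k-2},t_{k+2}[$. This proves (b) and (c).

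(iii): Set $w(t)=\min_{s\in D}(\|t-s\|-\psi(s))$, and let $s_t$ be a minimizer. The function $w$ is convex and $1$-Lipschitzian. Since $\psi\le\phi$ and $\phi$ is $1$-Lipschitzian, we have $w\ge-\phi$. Equality holds at $t_k$, and we may take $s_{t_k}=t_k$.

For $\|\xi\|\le1$, let $s(\xi)$ maximize $\langle\xi,\cdot\rangle+\psi$ over $D$, and set
$$\ell_\xi(t)=\langle\xi,t-s(\xi)\rangle-\psi(s(\xi)).$$
By the minimax theorem, $w=\max_{\|\xi\|\le1}\ell_\xi$. Strong concavity gives
$$w(t)-\ell_\xi(t)\ge\langle\xi,s(\xi)-s_t\rangle+\psi(s(\xi))-\psi(s_t)\ge\frac\sigma2\|s_t-s(\xi)\|^2.\tag{5.13}$$

Set $\rho=\sqrt{2\eta/\sigma}$. Let $w_k$ be the supremum of the functions $\ell_\xi$ such that $\|s(\xi)-t_k\|\le\rho$. Let $w_0$ be the supremum of $w-\eta$ and of the remaining functions $\ell_\xi$. Then $w=\max_{0\le k\le K}w_k$.

If $\ell_\xi(t_k)=w(t_k)$, then $s(\xi)=t_k$ by (5.13). Hence $w_k$ is well defined and $t_k\in V_k$. Property (b) follows from (5.13) at $t=t_k$. Finally, if $t\in V_k$, then (5.13) gives $\|s_t-t_k\|\le3\rho$. The sets $V_k$ are therefore disjoint. ∎

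We close this section by showing that monotonicity cannot be dispensed with.

**Proposition 5.5** *In Problem 1.1 with $m=1$, drop the monotonicity assumption, and suppose that $\phi$ is not increasing on $[0,1]$. Then $\mathsf N(\phi,\beta,\varepsilon)=+\infty$ for all sufficiently small $\varepsilon$.*

*Proof.* Choose $a<b$ in $[0,1]$ such that $b-a\le1/2$ and $\phi(b)=\min_{[a,b]}\phi<\phi(a)$. Let $e$ be a uniformly distributed canonical basis vector of $\mathcal X=\mathcal Y=\mathbb R^d$. Set $L=\mathrm{Id}$, $g=2(\|\cdot\|-1)_+$, and
$$f_0=a+4(b-a)(\|\cdot\|-1)_+,\qquad f=\max\big\{f_0,\ a+(b-a)(2\langle\cdot,e\rangle-1)\big\}.$$
The function $f$ is $2$-Lipschitzian and maps $B$ into $[a,b]$. Projecting onto $B$ does not increase $\Phi$. Hence $e$ minimizes $\Phi$, and $\mu=\phi(b)$.

If $f(x)\ne f_0(x)$, then $\|x\|<3/2$ and $\langle x,e\rangle>1/2$. For a fixed $x$, this has probability at most $9/d$. Fix the seed of an algorithm making $n$ calls, and run it on $f_0$. By (5.2), with probability at least $1-9(n+1)/d$, its run on $f$ is the same and its output satisfies $f(x)=f_0(x)$. In that event, $\Phi(x)\ge\phi(a)$. Since $d$ is arbitrary, the claim holds for $\varepsilon<\phi(a)-\phi(b)$. ∎

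## 6 Complexity of nonlinear composite minimization

We can now prove the main result of the paper.

**Theorem 6.1** *There is a universal constant $C$ such that, for every increasing $1$-Lipschitzian function $\phi\colon\mathbb R\to\mathbb R$, every $\beta\ge2$, and every $\varepsilon\in\,]0,1/16]$,*
$$2^{-16}\,\frac{\beta\,\kappa(\phi,\varepsilon)}\varepsilon\le\mathsf N(\phi,\beta,\varepsilon)\le C\,\frac{\beta\,\kappa(\phi,\varepsilon)}\varepsilon.\tag{6.1}$$
*The upper bound is achieved by the deterministic Algorithm 4.2.*

*Proof.* The upper bound is Theorem 4.3. By Proposition 5.4(ii) and Lemma 3.3(i), $\phi$ has a $2\varepsilon$-separated family of size at least $\kappa(\phi,16\varepsilon)/8\ge\kappa(\phi,\varepsilon)/128$. Theorem 5.3(i) then gives the lower bound. ∎

**Corollary 6.2** *In Problem 1.1, suppose that $m=1$. We have:*

(i) *$\mathsf N(\phi,\beta,\varepsilon)\le C\beta\varepsilon^{-3/2}$ for every $\phi$.*

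(ii) *$\mathsf N(\phi,\beta,\varepsilon)\asymp\beta/\varepsilon$ if and only if $\sup_{\delta>0}\kappa(\phi,\delta)<+\infty$. This is the case when $\phi|_{[0,1]}$ is a minimum of finitely many convex functions.*

(iii) *If $\phi$ is $C^2$ and not convex on $]0,1[$, then $\mathsf N(\phi,\beta,\varepsilon)\asymp\beta\varepsilon^{-3/2}$.*

(iv) *For every $\alpha\in\,]1,3/2[$, there is a concave function $\phi$ such that $\mathsf N(\phi,\beta,\varepsilon)\asymp\beta\varepsilon^{-\alpha}$.*

*Proof.* (i)–(ii): Combine Theorem 6.1 with Lemma 3.3(ii)–(iii).

(iii): There are $\sigma>0$ and a nontrivial interval on which $\phi''\le-\sigma$. Points of this interval spaced by $\sqrt{2\varepsilon/\sigma}$ form an $\varepsilon$-arch. Together with Lemma 3.3(ii), this gives $\kappa(\phi,\varepsilon)\asymp\varepsilon^{-1/2}$.

(iv): Define $a>0$ by $\alpha=1+1/(2a+2)$. On $[0,1]$, let $\phi$ be the piecewise affine interpolant of $t\mapsto t-t^2/2$ at $0$ and at the points $j^{-a}$, $j\ge1$. Extend it with slope $1$ on the left and slope $0$ on the right.

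For $j\ge2$, the height of the node $j^{-a}$ above the chord joining its neighbors is half the product of the two adjacent gaps. It is thus of order $j^{-2a-2}$. Hence, with $J=\lceil\varepsilon^{-1/(2a+2)}\rceil$, there is an $\varepsilon$-arch whose size is of order $J$.

Conversely, an $\varepsilon$-arch has at most two points in each affine piece, and hence at most $2J$ points in $[J^{-a},1]$. By Lemma 3.3(ii) with $l=s=J^{-a}$, it has at most $2+J$ points in $[0,J^{-a}]$. Therefore $\kappa(\phi,\varepsilon)\asymp J$. ∎

Thus, the order is $\beta/\varepsilon$ in Examples 1.2 and 1.4, and $\beta\varepsilon^{-3/2}$ in Example 1.3. For several inner functions, the exponent can be read off the Hessian of $\phi$.

**Theorem 6.3** *In Problem 1.1, suppose that $\phi$ is $C^2$ near $Q$ and that, at every point of $Q$, the matrix $\nabla^2\phi$ is nonsingular with exactly $r$ negative eigenvalues. Then*
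$$\mathsf N(\phi,\beta,\varepsilon)\asymp\beta\,\varepsilon^{-1-r/2}.\tag{6.2}$$

*Proof.* The upper bound is Proposition 4.4(ii). If $r=0$, the lower bound follows from Proposition 5.4(i) and Theorem 5.3(i).

Suppose that $r\ge1$. Let $D$ be a small closed $r$-dimensional ball around the center of $Q$, parallel to the negative eigenspace of $\nabla^2\phi$ at that point. Then $\phi|_D$ is strongly concave, with some modulus $\sigma>0$. The ball $D$ contains on the order of $\varepsilon^{-r/2}$ points whose mutual distances exceed $12\sqrt{\varepsilon/\sigma}$. Apply Proposition 5.4(iii) with $\psi=\phi|_D$ and $\eta=2\varepsilon$, and then Theorem 5.3(i). ∎

The case $r=m$ shows that the exponent in Proposition 4.4(i) cannot be lowered. In Example 1.5, the Hessian is congruent to the matrix with zeros on the diagonal and ones elsewhere. Hence $r=m-1$, and the order is $\beta\varepsilon^{-(m+1)/2}$.

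**Example 6.4** Consider the capped penalty $\phi(t)=m^{-1/2}\sum_{i=1}^m\min\{t_i,1/2\}$. It is the minimum of $2^m$ affine functions, and running Solve for each of them yields an $\varepsilon$-solution. On the other hand, $\psi(t)=m^{-1/2}\sum_i(t_i-t_i^2/2)$ is at most $\phi$ on $Q$, with equality at the $2^m$ vertices. Proposition 5.4(iii) and Theorem 5.3(i) therefore give, for $\varepsilon<1/(144\sqrt m)$,
$$\frac{2^m\beta}{512\sqrt m\,\varepsilon}\le\mathsf N(\phi,\beta,\varepsilon)\le\frac{Cm^32^m\beta}\varepsilon.\tag{6.3}$$
Enumerating the convex pieces is thus optimal up to a factor which is polynomial in $m$.

**Remark 6.5** We conclude with the limits of these results.

(i) The functions are real-valued and Lipschitzian. The extended-valued functions allowed in [4] are not covered.

(ii) The lower bounds concern the worst case over all dimensions. For $m=1$, the instances of Theorem 5.3(i) have dimension polynomial in $\beta/\varepsilon$.

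(iii) Only oracle calls are counted. In particular, the minimization over the weights in Proposition 4.4(i), which involves only known data, is not charged.

(iv) For $m\ge2$, we have not obtained a formula such as (6.1) which is valid for every $\phi$.
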